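# Quantum Channel Simulation with Two Independent Senders can be far more difficult than Simulation on any Known State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Jain and Tomamichel showed that, for one sender with free entanglement, simulating a channel on all inputs costs no more than simulating it on the worst known input state. We show that this fails by essentially the largest possible margin for two senders who share unlimited entanglement with the receiver but nothing with each other. For arbitrarily large input dimension $d$, we construct a channel that can be simulated on every known state at 28 bits per use, while simulation on all inputs with vanishing error needs $2\log d-O(\log\log d)$ bits per use. At any fixed accuracy, we also obtain a one-shot gap of $O(1)$ versus $\Omega(\log d)$ bits, and show that $\log\log d\pm O(1)$ bits of common randomness are necessary and sufficient to close it.

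## I. Introduction

A channel simulation protocol has to work without knowing its input state. Early proofs of the quantum reverse Shannon theorem [2], [3] met this requirement through permutation symmetry, for instance by the de Finetti reduction. Cao, Jain and Tomamichel [1] replaced that step by the identity
$$
\sup_{\tilde{\mathcal N}}\ \inf_\rho f(\tilde{\mathcal N},\rho)=\inf_\rho\ \sup_{\tilde{\mathcal N}} f(\tilde{\mathcal N},\rho),\tag{1}
$$
where $f$ is the root fidelity of the simulation and $\tilde{\mathcal N}$ ranges over entanglement-assisted protocols with a given message size. The point-to-point cost has since been determined to second order [4]. Simulation has also been studied for broadcast channels [5] and multiple-access channels [6], [7], where a reduction like (1) would be equally useful.

However, the proof of (1) needs a convex set of protocols, and mixing protocols takes a random label known to every party. Two senders who are entangled only with the receiver have no such label. One might expect the loss to vanish at first order, since a label of $O(\log n)$ bits suffices for $n$ channel uses.

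In this paper, we determine how large the loss can be. Each sender has a $d$-dimensional input, and both results hold for arbitrarily large $d$.

- **One shot (Theorem 8).** For every fixed $\delta\in(0,1/3)$, there is a channel for which the right side of (1) is at least $1-\delta$ with $O_\delta(1)$ bits. The left side is at most $\delta$ unless $\Omega_\delta(\log d)$ bits are sent. The gap survives $\log\log d-O_\delta(1)$ bits of common randomness and disappears with $\log\log d+O_\delta(1)$ bits.
- **First order (Theorem 9).** There is an explicit channel whose sum rate is at most 28 for every known input, even one entangled across senders and uses. Its sum rate for all inputs, at vanishing error, is $2\log d-O(\log\log d)$. For no channel can these two rates differ by more than $2\log d$.

The closest earlier separations come from simultaneous message passing. Equality of $\log d$-bit strings costs $O(1)$ classical bits with public coins and $\Theta(\sqrt{\log d})$ with private coins [8], [9]. Gavinsky, Kempe, Regev and de Wolf [10] gave a relation that costs $O(\log\log d)$ bits with public coins and $\Omega((\log d)^{1/3})$ qubits without them. See [11], [12] for more parties, and [13] for a maximal separation in which the missing resource is entanglement. These results concern classical inputs, for which the one-shot gap in our model is at most a factor $O(\sqrt{\log d})$ (Corollary 2). Nema, Sreekumar and Berta [7] characterize both fixed-input and universal simulation of classical multiple-access channels with product inputs and pairwise randomness. We are not aware of an earlier unbounded gap between the two rates.

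We first define the tasks and prove the general upper bounds. We then construct the channel and its state-specific protocols. The last two sections prove the one-shot and first-order lower bounds.

## II. Channel Simulation and State-Specific Simulation

All systems are finite-dimensional, and $\log$ is to base 2. We write $\pi$ for a maximally mixed state and $\mathcal N^c$ for a complementary channel of $\mathcal N$. Identity maps on reference systems are omitted. Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. For a target channel $\mathcal N$ and a purification $\psi_\rho$ of $\rho$, put
$$
f(\tilde{\mathcal N},\rho)=\sqrt{F\big(\mathcal N(\psi_\rho),\tilde{\mathcal N}(\psi_\rho)\big)}.
$$

An *encoder of size $M$* consists of a pure state $\sigma_{\mathsf{K'K}}$ shared with the receiver and a POVM $\{E_\mu\}_{\mu\in[M]}$ on $\mathsf{AK'}$. It defines the channel
$$
\mathcal E(X)=\sum_{\mu}|\mu\rangle\langle\mu|_{\mathsf M}\otimes\operatorname{tr}_{\mathsf{AK'}}\big[E_\mu(X\otimes\sigma_{\mathsf{K'K}})\big].
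$$
The dimension of $\mathsf K$ is unrestricted, so quantum messages are covered by teleportation.

Let $\mathcal N$ have inputs $\mathsf A_1,\mathsf A_2$, each of dimension $d\ge2$. A *protocol of size $(M_1,M_2)$* is a channel $\mathcal D\circ(\mathcal E_1\otimes\mathcal E_2)$, where $\mathcal E_a$ is an encoder of size $M_a$ and $\mathcal D$ is any channel. An *$L$-mixture* is a convex combination of at most $L$ protocols of the given size. Define
$$
f_{\rm st}(M_1,M_2)=\inf_\rho\ \sup_{\text{protocols}}f(\tilde{\mathcal N},\rho),\qquad
f_L(M_1,M_2)=\sup_{L\text{-mixtures}}\ \inf_\rho f(\tilde{\mathcal N},\rho),
$$
where $\rho$ ranges over all states on $\mathsf A_1\mathsf A_2$. The two sides of (1) correspond to $f_1$ and $f_{\rm st}$.

Let $r_{\rm st}$ be the infimum of $r_1+r_2$ such that $f_{\rm st}(\lfloor2^{nr_1}\rfloor,\lfloor2^{nr_2}\rfloor)\to1$ for the targets $\mathcal N^{\otimes n}$. Define $r_{\rm ch}$ in the same way using $f_1$.

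We begin with a quantitative form of (1). It is an analogue of the randomness reductions of Ahlswede [14] and Newman [15]. The proof applies matrix multiplicative weights [16] to the overlap of Stinespring dilations, a quantity used in [17].

**Lemma 1.** *Let $\mathfrak P$ be any set of channels with the same input and output as $\mathcal N$. Let $d_{\rm in}\ge2$ be the total input dimension, and let $v<\inf_\rho\sup_{\tilde{\mathcal N}\in\mathfrak P}f(\tilde{\mathcal N},\rho)$. For every $L$, some uniform mixture of $L$ members of $\mathfrak P$ has $f\ge v-\sqrt{2\ln d_{\rm in}/L}$ on all inputs.*

*Proof.* Fix a dilation $V$ of $\mathcal N$ whose environment is large enough to dilate every channel in $\mathfrak P$. By Uhlmann's theorem, $f(\tilde{\mathcal N},\rho)$ is the maximum of $\operatorname{tr}\rho X$ over $X=\frac12(V^\dagger\tilde V+\tilde V^\dagger V)$, where $\tilde V$ dilates $\tilde{\mathcal N}$. Each such $X$ has norm at most 1.

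Put $\alpha=\sqrt{2\ln d_{\rm in}/L}$. For $l=1,\dots,L$, let $\rho_l\propto\exp(-\alpha\sum_{i<l}X_i)$, and choose $\tilde{\mathcal N}_l\in\mathfrak P$ and a corresponding $X_l$ with $\operatorname{tr}\rho_lX_l\ge v$. The Golden–Thompson inequality and Hoeffding's lemma give
$$
\operatorname{tr}e^{-\alpha\sum_lX_l}\le d_{\rm in}\prod_l\operatorname{tr}\rho_le^{-\alpha X_l}\le d_{\rm in}\,e^{L(-\alpha v+\alpha^2/2)}.
$$
Hence $\frac1L\sum_lX_l\ge(v-\alpha)I$. The claim follows because $f$ is concave in the channel and $f(\tilde{\mathcal N}_l,\rho)\ge\operatorname{tr}\rho X_l$ for every $\rho$. ∎

A single sender can draw the label herself and append it to her messages. Thus (1) extends to broadcast channels, with a loss $\delta$ in root fidelity and $\log\log d+O(\log(2/\delta))$ extra bits per receiver. For two senders, we obtain the following bounds.

**Corollary 2.**

1. *$f_L\ge f_{\rm st}-2\sqrt{\ln d/L}$ at every size.*
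2. *$r_{\rm st}\le r_{\rm ch}\le2\log d+r_{\rm st}/2$.*
3. *If both inputs of $\mathcal N$ are classical, then $f_1(M_1^b,M_2^b)\ge f_{\rm st}(M_1,M_2)-2\sqrt{\ln d}/b$ for every integer $b\ge1$.*

*Proof.* Part 1 is Lemma 1 with $d_{\rm in}=d^2$.

The first inequality in part 2 follows from $f_1\le f_{\rm st}$. For the second, apply Lemma 1 to $\mathcal N^{\otimes n}$ with $L=n^2$. The sender with the larger rate teleports her input, and the receiver runs her encoder. The label then has to be shared only by the receiver and the other sender.

For part 3, arrange $L=b^2$ protocols in a square, as in [8]. The senders measure and copy their inputs. One runs a random row and the other a random column, each chosen jointly with the receiver. The receiver decodes the protocol at the intersection. ∎

The lower bounds will examine what the senders retain. We use two standard facts.

**Lemma 3.**

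1. *Apply an encoder of size $M$ to a pure state on $\mathsf{RR'A}$, and let $\omega_{\mathsf{RR'E}}$ be the output of $\mathcal E^c$. Then $I(\mathsf R:\mathsf{MK})\le\log M$. If $\mathsf R$ is maximally mixed of dimension $N$, then $F(\omega,\pi_{\mathsf R}\otimes\tau_{\mathsf{R'E}})\le M/N^2$ for every state $\tau$.*
2. *For $\tilde{\mathcal N}=\sum_l\lambda_l\mathcal D_l\circ(\mathcal E_{1l}\otimes\mathcal E_{2l})$, put $\mathcal L=\sum_l\lambda_l|l\rangle\langle l|\otimes\mathcal E_{1l}^c\otimes\mathcal E_{2l}^c$. For every extension $\xi$ of an input state $\rho$, there is a channel $\Lambda$ on the environment of $\mathcal N$ such that*
$$
\sqrt{F\big(\mathcal L(\xi),\Lambda\circ\mathcal N^c(\xi)\big)}\ge f(\tilde{\mathcal N},\rho).
$$

*Proof.* The blocks of the state on $\mathsf{RMK}$, indexed by $\mu$, sum to $\omega_{\mathsf R}\otimes\sigma_{\mathsf K}$. That state is therefore at most $M\,\omega_{\mathsf R}\otimes\pi_{\mathsf M}\otimes\sigma_{\mathsf K}$, which bounds the mutual information. If $\omega_{\mathsf R}=\pi$, it follows that no channel on $\mathsf{MK}$ produces a maximally entangled state with $\mathsf R$ with fidelity above $M/N^2$. By Uhlmann's theorem, some channel achieves at least $F(\omega,\pi\otimes\tau)$. This proves part 1.

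For part 2, dilate $\tilde{\mathcal N}$ so that its environment consists of $l$ and the environments of the encoders and the decoder. Purify $\xi$. Uhlmann's theorem gives an isometry from the environment of $\mathcal N$ into this environment, enlarged if necessary, under which the two global pure states have overlap $f(\tilde{\mathcal N},\rho)$. Now dephase $l$, and discard the output, the decoder's environment and the system purifying $\xi$. ∎

## III. The Separating Channel

The input will be a particle on an edge-coloured graph, carrying an $N$-dimensional internal register. For each colour, the channel forces at least one sender to leave no record of a move across an edge of that colour. A sender who does this along certain complete cycles must transmit the whole internal register. A random division of the colours rarely assigns a given cycle to one sender, but every fixed division does so for some cycle.

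Fix integers $3\le m\le k$ and unitaries $u_1,\dots,u_D$ that generate the full matrix algebra on $\mathbb C^N$. For each $m$-subset $T=\{T(1)<\dots<T(m)\}$ of $[k]$, take a *flower*: a union of $D$ cycles of length $m$ that meet only in a centre $o_T$. The vertices of cycle $g$ are
$$
o_T=v(T,g,0),\ v(T,g,1),\ \dots,\ v(T,g,m)=o_T.
$$
Let $\mathcal V$ be the vertex set of the disjoint union of all flowers. Each sender's input space is $\mathbb C^{\mathcal V}\otimes\mathbb C^N$, of dimension $\binom km(1+D(m-1))N$.

For $p\in[m]$, the edge $e=(T,g,p)$ has *colour* $T(p)$ and carries the operator
$$
w_e=|v(T,g,p)\rangle\langle v(T,g,p-1)|\otimes\begin{cases}I,&p<m,\\ u_g^{\mathsf T},&p=m.\end{cases}
$$
Let $\Phi$ be the standard maximally entangled state of the internal register and a reference $\mathsf R$. Define
$$
\phi(T,g,0)=|o_T\rangle\langle o_T|\otimes\Phi,\qquad \phi(T,g,p)=w_e\,\phi(T,g,p-1)\,w_e^\dagger,
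$$
and put $\Delta_e=\phi(T,g,p)-\phi(T,g,p-1)$. One turn around a cycle gives
$$
\phi(T,g,m)=u_g\,\phi(T,g,0)\,u_g^\dagger,\qquad\text{with }u_g\text{ acting on }\mathsf R.\tag{2}
$$

For $S\subseteq[k]$, let $\mathfrak A_S$ be the $*$-algebra generated by the projections $|v\rangle\langle v|\otimes I$ and the operators $w_e$ with colour in $S$. An *$S$-component* is a connected component of the graph obtained by keeping only these edges. Let $P_C$ project onto the vertices of an $S$-component $C$. Then $P_C\mathfrak A_S$ is isomorphic to the algebra of $q_C\times q_C$ matrices, where $q_C$ is as follows.

- If $C$ lies in a flower with $T\not\subseteq S$, then $C$ is a tree. A change of internal basis at each vertex removes all its edge unitaries, so $q_C=|C|\le Dm$.
- If $T\subseteq S$, then $C$ is the whole flower. The edges with $p<m$ generate all matrices on its vertices, and the remaining edges supply the $u_g^{\mathsf T}$. Hence $q_C=|C|N$.

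Write the range of $P_C$ as $\mathsf Q_C\otimes\mathsf G_C$, with $\dim\mathsf Q_C=q_C$, so that $P_C\mathfrak A_S$ consists of all operators on $\mathsf Q_C$. Define the channel
$$
\mathcal H_S(X)=\sum_C\operatorname{tr}_{\mathsf G_C}(P_CXP_C)\otimes\bigotimes_{C'\ne C}\pi_{\mathsf Q_{C'}},\tag{3}
$$
with output space $\bigotimes_C\mathsf Q_C$. It places the data in one register and fills the others with noise, without announcing which register holds the data. Our two-sender channel is
$$
\mathcal N=2^{-k}\bigoplus_{\theta\subseteq[k]}\mathcal H_\theta\otimes\mathcal H_{[k]\setminus\theta}.\tag{4}
$$
Thus the uniformly random set $\theta$ is part of the output.

**Lemma 4.**

1. *If $S'\subseteq S$, then $\mathcal H_{S'}$ equals $\mathcal H_S$ followed by a channel.*
2. *With shared entanglement, $\mathcal H_S$ can be implemented exactly by a sender who measures $\{P_C\}$ and sends one integer in $[q_C^2]$.*
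3. *If $e$ and $e'$ have the same colour, then*
$$
\mathcal N^c(\Delta_e\otimes\Delta_{e'})=0.\tag{5}
$$

*Proof.* For an $S$-component $C$, the algebra $P_C\mathfrak A_{S'}$ is a unital subalgebra of the operators on $\mathsf Q_C$. This gives a decomposition $\mathsf Q_C\cong\bigoplus_{C'\subseteq C}\mathsf Q_{C'}\otimes\mathsf G'_{C'}$ over $S'$-components, with $\mathsf G_{C'}\cong\mathsf G'_{C'}\otimes\mathsf G_C$. Apply the map of the form (3) for this decomposition to each register $\mathsf Q_C$. It sends a maximally mixed register to a product of maximally mixed registers, so the composition is $\mathcal H_{S'}$.

For part 2, the parties share a maximally entangled pair of dimension $q_C$ for every $C$. After finding $C$, the sender performs the teleportation measurement on $\mathsf Q_C$ and her half of pair $C$. She sends only its outcome $\mu\in[q_C^2]$. The receiver applies the $\mu$-th teleportation correction to every register with $q_{C'}^2\ge\mu$. This corrects register $C$ and leaves the others maximally mixed.

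For part 3, suppose that the colour of $e$ belongs to $S$, and let $C$ contain $e$. On inputs supported on $P_C$, the channel $\mathcal H_S$ traces out $\mathsf G_C$ and appends a fixed state. Its complement on these inputs therefore factors through $\operatorname{tr}_{\mathsf Q_C}$. The operator $w_e$ acts only on $\mathsf Q_C$, and $w_e^\dagger w_e$ fixes the support of $\phi(T,g,p-1)$. Hence $\operatorname{tr}_{\mathsf Q_C}\Delta_e=0$ and $\mathcal H_S^c(\Delta_e)=0$. Finally, we may take $\mathcal N^c=2^{-k}\bigoplus_\theta\mathcal H_\theta^c\otimes\mathcal H_{[k]\setminus\theta}^c$, and every colour belongs to $\theta$ or its complement. ∎

Write $q(S,v)=q_C$ for the $S$-component $C$ containing $v$.

**Proposition 5.** *Let $\mathcal M\subset\mathbb N^n$ be finite and nonempty. Let $S_1,\dots,S_n$ be independent random sets, each containing every colour independently with probability $3/4$. Suppose that, for all vertices $v_1,\dots,v_n$,*
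$$
\Pr\Big[[q(S_1,v_1)^2]\times\dots\times[q(S_n,v_n)^2]\not\subseteq\mathcal M\Big]\le\gamma.
$$
*Then $f_{\rm st}(|\mathcal M|,|\mathcal M|)\ge1-2\gamma$ for the target $\mathcal N^{\otimes n}$.*

*Proof.* Every $W\subseteq[k]$ gives an exact protocol for $\mathcal N$. Sender 1 draws $\theta\setminus W$ jointly with the receiver, and sender 2 independently draws $\theta\cap W$ jointly with the receiver. Each sender therefore knows her own set among
$$
S^{(1)}=W\cup\theta,\qquad S^{(2)}=[k]\setminus(W\cap\theta).
$$
Sender $a$ implements $\mathcal H_{S^{(a)}}$ as in Lemma 4. Since $\theta\subseteq S^{(1)}$ and $[k]\setminus\theta\subseteq S^{(2)}$, the receiver can produce (4).

Run this protocol on the $n$ uses with sets $W_1,\dots,W_n$. A sender whose string of integers falls outside $\mathcal M$ sends a fixed element of $\mathcal M$ instead. Call this an overflow.

Fix an input state. If the $W_i$ are independent and uniform, each sender's sets have the distribution in the statement. Her measurement of components is a coarse-graining of the measurement of vertices, whose outcome distribution does not depend on those sets. Hence the probability of any overflow is at most $2\gamma$ on average, and so for some fixed $W_1,\dots,W_n$.

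For that choice, the simulated and exact outputs, including the reference, both dominate the subnormalized state of the branch without overflow. Their root fidelity is at least its trace. ∎

## IV. One-Shot Analysis

Identity (5) says that a certain correlation between the two senders' environments vanishes in an exact simulation. We will construct an input on which it does not vanish for any mixture of few protocols with short messages.

To apply (5), both senders must be tested on edges of the same colour. The following lemma arranges this while nearly preserving a prescribed list of averages. Here $\mathbf T=(T_1,\dots,T_s)$ is a tuple of $m$-subsets of $[k]$, and $\mathbf p\in[m]^s$. The proof is in the Appendix.

**Lemma 6.** *For all $m,s$ and $\eta\in(0,1)$, there is an integer $b$ such that the following holds whenever $k\ge2^{bh}$. Let $V_1,V_2$ map pairs $(\mathbf T,\mathbf p)$ into $[-2,2]^h$. Suppose that $\|\mathbb E_{\mathbf p}V_a(\mathbf T,\mathbf p)\|_\infty\le\eta$ for every $\mathbf T$ and $a$, where $\mathbf p$ is uniform. Then there are $\mathbf t\in[k]^s$ and distributions $\nu_1,\nu_2$ on*
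$$
\mathcal P_{\mathbf t}=\{(\mathbf T,\mathbf p):T_i(p_i)=t_i\text{ for all }i\}
$$
*such that $\|\mathbb E_{\nu_a}V_a\|_\infty\le3\eta$ for $a=1,2$.*

We will choose the unitaries so that
$$
\Big\|\frac1D\sum_gu_gXu_g^\dagger\Big\|_2\le\kappa\|X\|_2\quad\text{for all traceless }X.\tag{6}
$$
By a theorem of Hastings [18], such unitaries exist with $\kappa=2/\sqrt D$ for every even $D\ge4$ and all sufficiently large $N$. When $\kappa<1$, their commutant is trivial, so they generate the full matrix algebra.

**Proposition 7.** *Let $s\ge1$, $\eta=1/(30s)$ and $J=(m+1)^s$, and let $b$ be as in Lemma 6. Assume (6), and suppose that*
$$
\kappa J+J^2M/N^2\le\eta^2/16,\qquad k\ge2^{2bs^2L}.\tag{7}
$$
*Then $f_L(M,M)\le5m^2/\sqrt s$ for the target $\mathcal N^{\otimes s}$.*

*Proof.* Fix a mixture of $L$ protocols of size $(M,M)$. Steps 1 and 2 apply separately to each of its $2L$ encoders.

*Step 1: the environment detects a full turn.* For an encoder $\mathcal E$, a tuple $\mathbf g\in[D]^s$ and a tuple $\mathbf j\in\{0,\dots,m\}^s$, put
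$$
\omega_{\mathbf T,\mathbf g,\mathbf j}=\mathcal E^c\Big(\bigotimes_i\phi(T_i,g_i,j_i)\Big).
$$
This is a state on $\mathsf E\mathsf R_1\cdots\mathsf R_s$. Fix $\mathbf T,\mathbf g$ and $i$. Let $\Omega$ and $\Omega'$ be the sums of these states over all $\mathbf j$ with $j_i=0$ and with $j_i=m$, respectively. Then $\Omega$ does not depend on $g_i$, and $\operatorname{tr}\Omega\le J$. By (2), $\Omega'=u_{g_i}\Omega u_{g_i}^\dagger$, where the unitary acts on $\mathsf R_i$.

Let $P$ project onto the positive part of $\Omega'-\Omega$, and set $O_i=2P-I$. This observable depends on $\mathcal E,\mathbf T,\mathbf g$, but not on $\mathbf j$. The Powers–Størmer inequality [19], $\|\sqrt\Omega-\sqrt{\Omega'}\|_2^2\le\|\Omega-\Omega'\|_1$, gives
$$
\operatorname{tr}\Omega P+\operatorname{tr}\Omega'(I-P)=\operatorname{tr}\Omega-\tfrac12\|\Omega-\Omega'\|_1\le\operatorname{tr}\sqrt\Omega\sqrt{\Omega'}.\tag{8}
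$$

Let $Y=\pi_{\mathsf R_i}\otimes\operatorname{tr}_{\mathsf R_i}\sqrt\Omega$. It is the Hilbert–Schmidt projection of $\sqrt\Omega$ onto the operators that act trivially on $\mathsf R_i$. By (6), the average over $g_i$ of the right side of (8) is at most $\|Y\|_2^2+\kappa J$.

The state $\zeta=Y^2/\|Y\|_2^2$ has the form $\pi_{\mathsf R_i}\otimes\tau$. Subadditivity of $X\mapsto\operatorname{tr}\sqrt X$ and Lemma 3 therefore give
$$
\|Y\|_2=\operatorname{tr}\sqrt\Omega\sqrt\zeta\le\operatorname{tr}\sqrt{\sqrt\zeta\,\Omega\sqrt\zeta}\le\sum_{\mathbf j:j_i=0}\sqrt{F(\omega_{\mathbf T,\mathbf g,\mathbf j},\zeta)}\le\frac{J\sqrt M}{N}.
$$
By (7), the left side of (8) averages to at most $\eta^2/16$. It bounds the error probability of $O_i$ on each individual state in the two sums. Writing $\chi(0)=-1$ and $\chi(m)=1$, and using Jensen's inequality, we obtain
$$
\mathbb E_{\mathbf g}\big\|(\chi(j_i)O_i-I)\sqrt{\omega_{\mathbf T,\mathbf g,\mathbf j}}\big\|_2\le\eta/2\qquad\text{whenever }j_i\in\{0,m\}.\tag{9}
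$$

*Step 2: the environment detects a random edge.* Given $(\mathbf T,\mathbf p)$, prepare a *probe* as follows. Draw $\mathbf g\in[D]^s$ and $\mathbf x\in\{\pm1\}^s$ uniformly. Set $j_i=p_i$ if $x_i=1$, and $j_i=p_i-1$ otherwise. Prepare $\bigotimes_i\phi(T_i,g_i,j_i)$, and keep a classical record of $\mathbf T,\mathbf p,\mathbf g,\mathbf x$ in the reference.

Let $Z_i=x_iO_i$, controlled on this record. Angle brackets denote expectations after applying $\mathcal E^c$ to the probe. For uniform $p_i$ and any function $\varphi$, telescoping gives
$$
\mathbb E_{p_i,x_i}\,x_i\varphi(j_i)=\frac{\varphi(m)-\varphi(0)}{2m}=\frac1m\,\mathbb E_{j\in\{0,m\}}\,\chi(j)\varphi(j).
$$
Also, for unitaries $O,O'$ and a state $\omega$,
$$
|\operatorname{tr}\omega OO'-1|\le\|(O-I)\sqrt\omega\|_2+\|(O'-I)\sqrt\omega\|_2.
$$
Apply the telescoping identity in one or two coordinates, and then use this inequality and (9). For every $\mathbf T$ and $i\ne i'$, we get
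$$
\big|\mathbb E_{\mathbf p}\langle Z_i\rangle-m^{-1}\big|\le\eta,\qquad
\big|\mathbb E_{\mathbf p}\langle Z_iZ_{i'}\rangle-m^{-2}\big|\le\eta.\tag{10}
$$

*Step 3: matching the colours.* Let $V_a(\mathbf T,\mathbf p)$ list the real and imaginary parts of $\langle Z_i\rangle-m^{-1}$ and $\langle Z_iZ_{i'}\rangle-m^{-2}$ for all $L$ encoders of sender $a$. It has $h=2s^2L$ entries in $[-2,2]$. By (7) and (10), Lemma 6 provides $\mathbf t,\nu_1,\nu_2$.

Give the senders independent probes, with $(\mathbf T,\mathbf p)$ drawn from $\nu_a$ for sender $a$. Call the joint state $\xi$ and its input marginal $\rho$. For every encoder, the moments $\langle Z_i\rangle$ and $\langle Z_iZ_{i'}\rangle$ are now within $3\sqrt2\,\eta<5\eta$ of $m^{-1}$ and $m^{-2}$. Moreover, at use $i$ both probed edges have colour $t_i$.

*Step 4: the test.* With $\mathcal L$ and $\Lambda$ from Lemma 3, consider the observable
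$$
\Gamma=\frac1s\sum_{i=1}^sZ_i^{(1)}Z_i^{(2)},
$$
where the label $l$ selects the observables belonging to the $l$-th pair of encoders.

In the state $\mathcal L(\xi)$, the two senders' systems are in a product state conditional on $l$. All moments above have modulus at most 1. Hence
$$
\langle\Gamma\rangle\ge m^{-2}-10\eta,\qquad\langle\Gamma^2\rangle\le s^{-1}+m^{-4}+10\eta,
$$
and so $\langle(\Gamma-m^{-2})^2\rangle\le s^{-1}+30\eta=2/s$.

In the state $\Lambda\circ(\mathcal N^c)^{\otimes s}(\xi)$, every term of $\Gamma^2$ with $i\ne i'$ has mean zero. To see this, fix all recorded values except $x_i^{(1)}$ and $x_i^{(2)}$. The term is then $x_i^{(1)}x_i^{(2)}$ times a fixed operator. Averaging the input with this sign produces the factor $\frac14\Delta_e\otimes\Delta_{e'}$ at use $i$, which is annihilated by (5). Thus $\langle\Gamma^2\rangle=1/s$ in this state.

By Chebyshev's inequality, the event $\Gamma\ge1/(2m^2)$ has probability at least $1-8m^4/s$ in the first state and at most $4m^4/s$ in the second. Lemma 3 and monotonicity of the fidelity give
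$$
f(\tilde{\mathcal N},\rho)\le\sqrt{4m^4/s}+\sqrt{8m^4/s}\le5m^2/\sqrt s.\qquad∎
$$

**Theorem 8.** *For every $\delta\in(0,1/3)$, there are constants $M_0$ and $c>0$ such that, for arbitrarily large $d$, some channel with two $d$-dimensional inputs satisfies:*

1. *$f_{\rm st}(M_0,M_0)\ge1-\delta$;*
2. *$f_L(M_1,M_2)\le\delta$ whenever $L$, $\log M_1$ and $\log M_2$ are all at most $c\log d$;*
3. *$f_L(M_0,M_0)\ge1-2\delta$ whenever $L\ge4\delta^{-2}\ln d$.*

*Proof.* Choose $m\ge3$ so large that $s=\lceil25m^4/\delta^2\rceil$ satisfies $2s(3/4)^m\le\delta$. Take $\eta,J,b$ from Proposition 7, and an even $D$ with $2J/\sqrt D\le\eta^2/32$. These numbers depend only on $\delta$.

For a large integer $\ell$, put $N=2^\ell$ and $k=2^{2bs^2\ell}$. Choose unitaries satisfying (6) with $\kappa=2/\sqrt D$, and take the channel $\mathcal N^{\otimes s}$. Its input dimension satisfies
$$
\ell\le\log d\le s\big(m\log k+\log(Dm)+\ell\big)\le\ell/c
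$$
for some $c=c(\delta)>0$.

For every vertex $v$, the event $q(S,v)>Dm$ requires all $m$ colours of its flower to lie in $S$. Proposition 5 with $\mathcal M=[(Dm)^2]^s$ and $\gamma=s(3/4)^m$ proves part 1, with $M_0=(Dm)^{2s}$.

For large $\ell$, condition (7) holds with $M=N$ and $L=\ell$. This proves part 2. Part 3 follows from Corollary 2. ∎

The constants in Theorem 8 depend very poorly on $\delta$, and we have not optimized them.

## V. First-Order Analysis

We now fix a channel and let the number of uses grow. Take $m\ge7$ and
$$
k=2m-1,\qquad D=2,\qquad\log N=\big\lfloor\tfrac16(4/3)^m\big\rfloor.
$$
Let $u_1|z\rangle=|z+1\bmod N\rangle$ and $u_2|z\rangle=e^{2\pi\mathrm iz/N}|z\rangle$. The channel (4) then has input dimension $d=\binom{2m-1}m(2m-1)N$. Thus
$$
\log d\le\log N+3m,\qquad m=O(\log\log d).\tag{11}
$$

We start with achievability for known states. Let $S$ contain each colour independently with probability $3/4$, and let $C$ be the $S$-component of a fixed vertex $v$. Identifying the two cycles of its flower maps $C$ at most two-to-one into a component of an $m$-cycle, whose edges are kept independently with probability $3/4$. Therefore
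$$
\mathbb E|C|\le2\Big(1+2\sum_{j\ge1}(3/4)^j\Big)=14,
$$
and
$$
\mathbb E\log q(S,v)\le\log14+(3/4)^m\log N\le\log14+\tfrac16.
$$

Choose
$$
\mathcal M=\Big\{\boldsymbol\mu\in\mathbb N^n:\sum_i\log\big(3\mu_i^{3/2}\big)\le14n\Big\}.
$$
Since $\sum_{\mu\ge1}1/(3\mu^{3/2})<1$, we have $|\mathcal M|\le2^{14n}$. The product set in Proposition 5 lies in $\mathcal M$ whenever
$$
\sum_i\big(\log3+3\log q(S_i,v_i)\big)\le14n.
$$
For any fixed vertices, these summands are independent and bounded, and their means are at most $\log3+3\log14+\frac12<13.6$. Hoeffding's inequality and Proposition 5 give
$$
f_{\rm st}(2^{14n},2^{14n})\ge1-2e^{-c_mn}\tag{12}
$$
for the target $\mathcal N^{\otimes n}$, where $c_m>0$ depends only on $m$.

For the converse, consider a single protocol for $\mathcal N^{\otimes n}$ of size $(M_1,M_2)$, with $f\ge\sqrt{1-\epsilon^2}$ on all inputs. For a sender $a$, a use $i$ and an edge $e$, define
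$$
\beta_a(i,e)=\sup_{\xi_a}\big\|\mathcal E_a^c(\Delta_e\otimes\xi_a)\big\|_1.
$$
Here $\Delta_e$ is placed at use $i$, and $\xi_a$ ranges over states of the sender's other $n-1$ inputs and a reference.

Let $e,e'$ have the same colour, and fix $\xi_1,\xi_2$. At use $i$, give the senders independent uniform choices between the two states whose differences are $\Delta_e$ and $\Delta_{e'}$. Record the choices as signs $x_1,x_2$ in the reference, and call the full state $\xi$. Lemma 3 and the Fuchs–van de Graaf inequality give
$$
\big\|(\mathcal E_1^c\otimes\mathcal E_2^c)(\xi)-\Lambda\circ(\mathcal N^c)^{\otimes n}(\xi)\big\|_1\le2\epsilon.
$$
Multiply by $x_1x_2$ and trace out the signs. This does not increase the trace norm, and it removes the second term by (5). What remains is $\frac14\mathcal E_1^c(\Delta_e\otimes\xi_1)\otimes\mathcal E_2^c(\Delta_{e'}\otimes\xi_2)$. Taking suprema yields
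$$
\beta_1(i,e)\,\beta_2(i,e')\le8\epsilon.\tag{13}
$$

Say that sender $a$ *owns* a colour at use $i$ if $\beta_a(i,e)\le\sqrt{8\epsilon}$ for every edge of that colour. By (13), every colour has an owner. Since $k=2m-1$, some sender owns an entire $m$-set $T_i$. Assign use $i$ to such a sender. This partitions $[n]$ into sets $I_1$ and $I_2$.

Give sender $a$ the state $|o_{T_i}\rangle\langle o_{T_i}|\otimes\Phi$ at each use $i\in I_a$, and fixed pure states elsewhere. Let $\omega$ be the resulting state of her environment $\mathsf E$ and the references $\mathsf R=(\mathsf R_i)_{i\in I_a}$. Sum the $\Delta_e$ around a cycle of flower $T_i$ and use (2). For $u_g$ acting on $\mathsf R_i$, this gives
$$
\|u_g\omega u_g^\dagger-\omega\|_1\le m\sqrt{8\epsilon},\qquad g=1,2.
$$
Averaging over conjugations by $u_1^yu_2^z$, with $0\le y,z<N$, depolarizes $\mathsf R_i$. Hence
$$
\|\omega-\pi_{\mathsf R_i}\otimes\operatorname{tr}_{\mathsf R_i}\omega\|_1\le2Nm\sqrt{8\epsilon}.
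$$

Conditional entropy is continuous with a modulus independent of the conditioning system [20]. So the entropy of $\mathsf R_i$, given $\mathsf E$ and all other references, is at least $\log N-o(1)$. Here $o(1)\to0$ as $\epsilon\to0$, uniformly in $n$. The chain rule and strong subadditivity imply $H(\mathsf R|\mathsf E)\ge|I_a|(\log N-o(1))$.

The state on $\mathsf{REMK}$ is pure, so Lemma 3 gives
$$
\log M_a\ge I(\mathsf R:\mathsf{MK})=H(\mathsf R)+H(\mathsf R|\mathsf E)\ge|I_a|\big(2\log N-o(1)\big).
$$
Adding the bounds for the two senders shows that $r_{\rm ch}\ge2\log N$.

This example also marks a limit of the de Finetti reduction. The exponentially small error in (12) holds for the de Finetti state and would absorb any polynomial factor. That reduction first symmetrizes the protocol by a common random permutation, which the two senders cannot generate.

Together with (11), (12) and Corollary 2, the converse proves the following theorem.

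**Theorem 9.** *For every $m\ge7$, the channel of this section has two inputs of dimension $d$, with $m=O(\log\log d)$. With unlimited entanglement between each sender and the receiver, no resource shared between the senders, and vanishing error, its sum rates satisfy*
$$
r_{\rm st}\le28,\qquad 2\log d-6m\le r_{\rm ch}\le2\log d+14.
$$

## Appendix: Proof of Lemma 6

We use a Ramsey form of Erdős's box theorem [21]. For $Q\ge2$, define $k_1=mQ$ and $k_{r+1}=mQk_r^{mr}$. If $k\ge k_s$, then every labelling of $[k]^s$ with $Q$ labels is constant on a box $T_1\times\dots\times T_s$ with all $|T_i|=m$.

For $s=1$, this is the pigeonhole principle. For the inductive step, each slice $[k_r]^r\times\{t\}$ contains a box with a constant label. There are at most $Qk_r^{mr}$ pairs of a box and a label, so $m$ of the $k_{r+1}$ slices share a pair. Note that $k_s\le Q^{b'}$ for some $b'$ depending only on $m$ and $s$.

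Suppose that the conclusion of the lemma fails. For each $\mathbf t\in[k]^s$, there is then an $a\in\{1,2\}$ such that the convex hull of $V_a(\mathcal P_{\mathbf t})$ misses the cube $[-3\eta,3\eta]^h$. By separation, some $y$ with $\|y\|_1=1$ satisfies $\langle y,V_a\rangle>3\eta$ throughout $\mathcal P_{\mathbf t}$.

Fix an $\eta$-net of the $\ell_1$ unit sphere with at most $(3/\eta)^h$ points, and replace $y$ by a nearest net point. Since $\|V_a\|_\infty\le2$, we still have
$$
\langle y,V_a(\mathbf T,\mathbf p)\rangle>\eta\qquad\text{for all }(\mathbf T,\mathbf p)\in\mathcal P_{\mathbf t}.\tag{14}
$$
Label $\mathbf t$ by $(a,y)$. There are at most $2(3/\eta)^h$ labels. For a suitable $b=b(m,s,\eta)$, the assumption $k\ge2^{bh}$ therefore gives a box $T_1\times\dots\times T_s$ with a constant label $(a,y)$.

For every $\mathbf p$, the point $(T_1(p_1),\dots,T_s(p_s))$ lies in this box. So (14) holds for this $\mathbf T$ and every $\mathbf p$. Averaging gives $\langle y,\mathbb E_{\mathbf p}V_a(\mathbf T,\mathbf p)\rangle>\eta$, which contradicts $\|\mathbb E_{\mathbf p}V_a(\mathbf T,\mathbf p)\|_\infty\le\eta$. ∎
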